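# Noisy Gate Certification with Rounds of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uses of a black box are needed to check that it implements a given $d$-dimensional gate followed by depolarizing noise of a given rate $p$. The alternative is any channel at diamond distance at least $\varepsilon\le 1/4$, and strategies are incoherent. Adaptivity is useless at $p=0$, but we show that weak noise makes it polynomially useful. For every fixed number $R$ of rounds and every $p\le\varepsilon/(16R)$, the complexity is
$$\Theta\Big(\frac d{\varepsilon^2}\Big(1+\min\Big\{\Big(\frac{pd}{\varepsilon^2}\Big)^{\frac1{2R-1}},\ d^{\frac1{2R}}\Big\}\Big)\Big).$$
The gain eventually stops. For fixed $\varepsilon\le1/12$ and fixed $0<p\le\varepsilon/16$, the complexity with unlimited adaptivity is $d^{1+\Theta(p/\varepsilon)}$ as $d\to\infty$. For $p\ge32\varepsilon$ and $d\ge80$, the non-adaptive complexity is $\tilde\Theta((d^{3/2}+pd^{7/2})/\varepsilon^2)$. The algorithms use no ancilla, and the lower bounds allow one.

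## 1 Introduction

In quantum channel certification we hold the description of a channel $\mathcal N_0$ and a black box implementing an unknown channel $\mathcal N$. By choosing inputs and measuring outputs, we must tell whether $\mathcal N=\mathcal N_0$ or the two are $\varepsilon$-far. Fawzi, Flammarion, Garivier and Oufkir [FFGO23] studied this task for incoherent strategies, which measure after every use. They treated two specifications: a unitary gate, and the completely depolarizing channel $\mathcal D(\rho)=\mathrm{Tr}(\rho)I/d$. Both of their testers are non-adaptive.

A real device is not promised to be a perfect gate. The simplest realistic promise is a mixture of these two specifications,
$$\rho\mapsto(1-p)\,U\rho U^\dagger+p\,\mathcal D(\rho).$$
What does it cost to check this promise? The answer is not an interpolation of the two known bounds. It depends on how often the tester may look at its data before choosing new inputs.

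**Contribution.** Throughout, $\varepsilon\le1/4$ and
$$\kappa=\frac{pd}{\varepsilon^2},\qquad \Gamma_R=1+\min\big\{\kappa^{1/(2R-1)},\ d^{1/(2R)}\big\}.$$
For $p\le\varepsilon/(16R)$ we give an ancilla-free $R$-round tester with $O(R^6\Gamma_Rd/\varepsilon^2)$ uses (Thm. 3.4). It runs a noisy power method on a matrix that records how far the leading Kraus operator of $\mathcal N$ is from its specified value. For every $p\le1/2$ we prove that $\Omega(\Gamma_Rd/\varepsilon^2)$ uses are necessary, even with an ancilla (Thm. 3.5).

So for fixed $\varepsilon$ and small fixed $p>0$, the exponent of $d$ is $3/2$ with one round, $5/4$ with two, $7/6$ with three, and so on while $R\le\varepsilon/(16p)$. When $\varepsilon^2/\sqrt d\le p\le\varepsilon/(16\lceil\log d\rceil)$, adaptivity lowers the complexity from $\Theta(d^{3/2}/\varepsilon^2)$ to $O(d\log^6(d)/\varepsilon^2)$.

The restriction $R=O(\varepsilon/p)$ is needed. Noise of rate $p$ leaves room for faults that are nilpotent of order $O(\varepsilon/p)$, and these resist every adaptive strategy. For fixed $\varepsilon\le1/12$ and $0<p\le\varepsilon/16$, the adaptive exponent therefore lies between $1+p/(12\varepsilon)$ and $1+16p/\varepsilon$ (Thm. 4.1). We also treat noise that exceeds the precision (Thm. 5.1). Table 1 collects the bounds.

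| Regime | Strategies | Lower bound (ancilla-assisted) | Upper bound (ancilla-free) |
|---|---|---|---|
| $p\le\frac{\varepsilon}{16R}$ | $R$ rounds | $\Omega(\Gamma_Rd/\varepsilon^2)$ | $O(R^6\Gamma_Rd/\varepsilon^2)$ |
| fixed $0<p\le\frac\varepsilon{16}$, $\varepsilon\le\frac1{12}$ | adaptive | $\Omega(d^{1+p/(12\varepsilon)}/\log d)$ | $O(d^{1+16p/\varepsilon})$ |
| $p\ge32\varepsilon$, $d\ge80$ | non-adaptive | $\tilde\Omega((d^{3/2}+pd^{7/2})/\varepsilon^2)$ | $O((d^{3/2}+pd^{7/2})/\varepsilon^2)$ |

*Table 1: Number of incoherent uses needed to certify a gate with depolarizing noise $p$. In the second row the constants depend on $p$ and $\varepsilon$.*

**Related work.** At $p=0$, [FFGO23] proved the adaptive lower bound $\Omega(d/\varepsilon^2)$ and matched it in the trace distance. Chen, Wang and Zhang [CWZ26] matched it in the diamond distance. At $p=1$ the non-adaptive complexity is $\tilde\Theta(d^{7/2}/\varepsilon^2)$ [FFGO23]. Further lower bounds for that target are reported for adaptive strategies in [Sen26] and proved for coherent ones in [GJD26b]. For $0<p<1$, the best incoherent upper bound we know of is $\tilde O(d^{7/2}/\varepsilon^2)$, which holds for every target [RAS+24]. In [GJD26a] depolarizing noise is a promise on the *unknown* channel, which leaves a one-parameter problem. Here the unknown channel is arbitrary.

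Adaptivity does not help to certify the maximally mixed state [CHLL22]. It helps for hypothesis selection [FFGO23b], and for learning and equivalence testing in fidelity [CHL+23, SST26]. It is also used for channel tomography in [CO26], and round hierarchies are known in classical property testing [CG18]. We know of no earlier target channel whose incoherent certification is made polynomially cheaper in the dimension by adaptivity.

We borrow several ideas. The noisy power method is analyzed in [HP14], the leading Kraus operator in [CAE19], and the random-basis estimator in [GKKT20]. Lem. 3.2 is an inequality of Landau–Kolmogorov type, in the spirit of [Kat71]. Recursions on the overlap with a hidden vector appear in lower bounds for matrix queries [SER18, KW23]. Our use of the chain rule follows [ACL+22], and App. C is a hybrid argument in the style of [BBBV97].

## 2 Preliminaries

Channels act on $\mathbb C^{d\times d}$ with $d\ge2$, and $d_\diamond(\mathcal N,\mathcal M)=\max_\rho\|((\mathcal N-\mathcal M)\otimes\mathrm{id})(\rho)\|_1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\mathrm{Re}\,B=(B+B^\dagger)/2$. A *uniform vector* is a Haar random unit vector. Unless stated otherwise, $c$, $C$ and implied constants are positive and universal, and may change from line to line.

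Conjugating all measurements by $U$ reduces the problem to $U=I$. Set $\mathcal D_p=(1-p)\,\mathrm{id}+p\,\mathcal D$. With error probability at most $1/3$ under each hypothesis, we must test
$$H_0:\ \mathcal N=\mathcal D_p\qquad\text{vs.}\qquad H_1:\ d_\diamond(\mathcal N,\mathcal D_p)\ge\varepsilon .$$

In one *step*, an incoherent strategy prepares a state, applies the box once, and measures with a finite POVM. The strategy is *ancilla-assisted* if the state and the POVM may involve an auxiliary system, and *ancilla-free* otherwise. It has **$R$ rounds** if its steps form $R$ batches, each chosen using only private randomness and the outcomes of earlier batches. Non-adaptive means $R=1$, and adaptive means that $R$ is unrestricted. The cost $N$ is the maximal total number of steps.

## 3 Testing identity to a weakly depolarized gate

When $p=0$, one sends a uniform vector through the box and checks that it survives. A single failure proves that the box is faulty. A phase error of size $\varepsilon$ on one unknown direction causes failures with probability about $\varepsilon^2/d$, so for $\kappa\gg1$ the permitted noise drowns them. The tester must then find inputs that overlap more with the faulty direction.

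To search for them, we attach a matrix to the channel. If $\mathcal N$ has Kraus operators $K_k$, let
$$A=\frac1d\sum_k\overline{\mathrm{Tr}K_k}\,K_k .$$
Equivalently, $Ax=\mathbb E\,\mathcal N(x\phi^\dagger)\phi$ for a uniform vector $\phi$. For $\mathcal D_p$ this matrix is $f_0I$ with $f_0=1-p+p/d^2$. Define
$$B=A-f_0I,\qquad W=-B-B^\dagger-\frac{\mathcal N(I)-I}{d}.$$
Both vanish under $H_0$. The next three lemmas are proved in App. A.

**Lemma 3.1.** *For $p\le1/2$ and every channel $\mathcal N$:*

1. $\mathrm{Re}\,B\preceq pI$;
2. $d_\diamond(\mathcal N,\mathcal D_p)\le4\|B\|+6p$;
3. $W\succeq B^\dagger B-3pI$.

The matrix $B$ need not be normal, so a large norm does not by itself give large powers. The first item supplies what is missing.

**Lemma 3.2.** *If $\lambda>0$, $\mathrm{Re}\,B\preceq\lambda I$ and $\|B\|\ge(2R-1)\lambda$, then $\|B^R\|\ge\lambda^R$.*

Both $B$ and $W$ can be probed without an ancilla. Let $\Delta(v)=v^\dagger(\mathcal D_p-\mathcal N)(vv^\dagger)\,v$.

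**Lemma 3.3.** *Let $p\in[0,1]$ and let $\phi$ be a uniform vector.*

1. *For $\|x\|\le1$, one ancilla-free step produces a vector $Z(x)$ with mean $Bx$ and covariance at most $224\,I$.*
2. *For a random vector $v$ with $\|v\|\le3$, one ancilla-free step produces a number $V$ with $\mathbb EV=\mathbb E\Delta(v)$ and $\mathbb EV^2\le C(p+|\mathbb EV|)$.*
3. *For every $z$, we have $z^\dagger Wz=\mathbb E\Delta(z+\phi)-\mathbb E\Delta(\phi)-\Delta(z)$.*

The algorithm spends $R-1$ rounds multiplying random vectors by $B$. The last round tests whether $W$ or $B$ vanishes on the results. Testing $W$ is better for very weak noise, because its estimator has variance of order $p$. Below, $c_0$ is the constant of Lem. E.2.

> **Algorithm 1: testing identity to $\mathcal D_p$ in $R$ rounds**
>
> Set $\lambda=\varepsilon/(16R)$, $\delta=c_0^2/(400R^2)$ and $n_0=\max\{1,pd/\lambda^2\}^{1/(2R-1)}$.
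>
> If $6n_0^{2R}\le d$ (*case I*), set $n=n_0$. Otherwise (*case II*), set $n=(8\sqrt d/c_0)^{1/R}$.
>
> Let $\mathrm{Mult}(x)$ be $\sqrt n/\lambda$ times the average of $\lceil224\,nd/(\delta\lambda^2)\rceil$ fresh copies of $Z(x)$.
>
> 1. Draw independent uniform vectors $x_0,x_0'$.
> 2. In round $k=1,\dots,R-1$, compute $x_k=\mathrm{Mult}(x_{k-1})$ and $x'_k=\mathrm{Mult}(x'_{k-1})$. Return $H_1$ if either has norm above $1$.
> 3. Round $R$, case I. Set $\tau=c_0\lambda^2n^{R-1}/(4d)$. For all $0\le j,j'<R$ and $\omega\in\{\pm1,\pm i\}$, let $z=x_j+\omega x'_{j'}$. Estimate each of $\mathbb E\Delta(z+\phi)$, $\mathbb E\Delta(\phi)$, $\Delta(z)$ by averaging $\lceil CR^2(p+\tau)/\tau^2\rceil$ copies of $V$. Return $H_1$ if some estimate has modulus at least $\tau/6$.
> 4. Round $R$, case II. For all $0\le j<R$, compute two independent copies $y,y'$ of $\mathrm{Mult}(x_j)$. Return $H_1$ if $|y^\dagger y'|\ge d^{-1/2}$ for some $j$.
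> 5. Otherwise return $H_0$.

**Theorem 3.4.** *Let $R\ge1$, $\varepsilon\le1/4$ and $0\le p\le\varepsilon/(16R)$. Alg. 1 is an ancilla-free $R$-round tester for identity to $\mathcal D_p$ with $N=O(R^6\,\Gamma_R\,d/\varepsilon^2)$.*

The proof is in App. A. For each fixed $R$, the dependence on $d$, $p$ and $\varepsilon$ is optimal.

**Theorem 3.5.** *Let $R\ge1$, $\varepsilon\le1/4$ and $0\le p\le1/2$. Every incoherent ancilla-assisted $R$-round tester for identity to $\mathcal D_p$ has $N=\Omega(\Gamma_R\,d/\varepsilon^2)$. The constant does not depend on $R$.*

**Sketch of the proof.** The alternative adds a phase error on a uniform vector $w$. Let $n\approx N\varepsilon^2/d$. We show inductively that $r$ rounds reveal about $n^r$ nats on $w$. The inputs of round $r+1$ then have squared overlap at most about $n^r/d$ with $w$. Given the past, the law of the next outcome differs from its null law by a term linear in $\varepsilon$ and a term quadratic in $\varepsilon$. These contribute about $n^{2R}/d$ and $n^{2R-1}/\kappa$ to the KL divergence, and one of the two must be of constant order. Ancillas are handled by a moment bound that holds for every input and POVM. The full proof is in App. B.

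## 4 Testing identity with unlimited adaptivity

When $p\le\varepsilon/(16\lceil\log d\rceil)$, Thm. 3.4 with $R=\lceil\log d\rceil$ gives $O(d\log^6(d)/\varepsilon^2)$, which is close to the noiseless complexity. For fixed $p$ and $\varepsilon$, however, the theorem allows only about $\varepsilon/p$ rounds. No strategy can avoid a polynomial loss in this case.

**Theorem 4.1.** *Fix $0<p\le\varepsilon\le1/12$ and let $k=\lceil5\varepsilon/p\rceil$. As $d\to\infty$, every incoherent ancilla-assisted adaptive tester for identity to $\mathcal D_p$ has*
$$N=\Omega\big(d^{1+1/(2k)}/\log d\big).$$
*If also $p\le\varepsilon/16$, the adaptive complexity lies between $\Omega(d^{1+p/(12\varepsilon)}/\log d)$ and $O(d^{1+16p/\varepsilon})$. The constants depend on $p$ and $\varepsilon$.*

**Sketch of the proof.** We hide orthonormal vectors $w_0,\dots,w_k$ and perturb the leading Kraus operator by a strictly triangular matrix in this frame. The entries have size about $p$, so the result is still a channel, and they add up to a fault of size about $kp$. An input aligned with $w_0,\dots,w_{j-1}$ helps to learn $w_j$, but the chain ends after $k$ links. We add the links one at a time and show that each addition goes unnoticed. The full proof is in App. C.

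## 5 Testing identity to a strongly depolarized gate

Once $p$ is well above $\varepsilon$, a fault can hide entirely in the noise. The hardness of certifying $\mathcal D$ then carries over.

**Theorem 5.1.** *Let $\varepsilon\le1/4$. For $d\ge3$ and every $p\in[0,1]$, there is an ancilla-free non-adaptive tester for identity to $\mathcal D_p$ with $N=O((d^{3/2}+pd^{7/2})/\varepsilon^2)$. If $p\ge32\varepsilon$ and $d\ge80$, every incoherent ancilla-assisted non-adaptive tester has*
$$N=\Omega\Big(\frac{d^{3/2}}{\varepsilon^2}+\frac{p\,d^{7/2}}{\varepsilon^2\log^2(d/\varepsilon)}\Big).$$

The second term of the lower bound comes from a direct reduction to [FFGO23]. The proof is in App. D.

## 6 Conclusion and open problems

Weak depolarizing noise in the specification of a gate creates a strict hierarchy in the number of rounds. For fixed $p\ll\varepsilon$, the ratio $p/\varepsilon$ determines how close adaptivity can bring the exponent of $d$ to $1$.

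Several questions remain. We locate the adaptive exponent only up to the constant in front of $p/\varepsilon$. Is it always of the form $1+1/(2k)$ with $k$ an integer? Our bounds do not match in general for $\varepsilon/16<p<32\varepsilon$, and we have not optimized the factor $R^6$. Coherent strategies, and noise acting separately on each qubit, are also open.

## A Deferred proofs of the analysis of Alg. 1

### A.1 Proof of Lem. 3.1

Mixing the Kraus operators by a unitary, we may assume that $\mathrm{Tr}K_k=0$ for $k\ge2$ and $\mathrm{Tr}K_1=d\sqrt f$ with $f\ge0$. Since $\|K_1\|\le1$, we have $f\le1$ and $A=\sqrt fK_1$. Item 1 follows from $\|A\|\le1$ and $f_0\ge1-p$.

The map $\mathcal N-A(\cdot)A^\dagger$ is completely positive, so its diamond norm is $\|I-A^\dagger A\|\le2\|I-A\|$. The map $A(\cdot)A^\dagger-\mathrm{id}$ also has diamond norm at most $2\|I-A\|$. Item 2 follows because $\|I-A\|\le\|B\|+p$ and $d_\diamond(\mathrm{id},\mathcal D_p)\le2p$.

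Expanding $A^\dagger A\preceq fI$ and using $f_0\le1$ gives
$$-B-B^\dagger\succeq B^\dagger B+(f_0-f/f_0)I.$$
The matrix $\sum_{k\ge2}K_kK_k^\dagger$ has trace $d-\|K_1\|_2^2\le d(1-f)$, so $\mathcal N(I)-I\preceq d(1-f)I$. Hence $W\succeq B^\dagger B-(1-f_0)(1+f/f_0)I$. Item 3 follows from $f_0\ge1-p\ge1/2$. ∎

### A.2 Proof of Lem. 3.2

Since $\mathrm{Re}(2\lambda I-B)\succeq\lambda I$, the matrix $2\lambda I-B$ has an inverse of norm at most $1/\lambda$. For every $x$,
$$\|(2\lambda I-B)x\|^2-\|Bx\|^2=4\lambda\big(\lambda\|x\|^2-\mathrm{Re}\,x^\dagger Bx\big)\ge0 .$$
So $S=B(2\lambda I-B)^{-1}$ is a contraction. Iterating $B=2\lambda S-SB$ gives
$$B=2\lambda\sum_{j=1}^{R-1}(-1)^{j-1}S^j+(-1)^{R-1}B^R(2\lambda I-B)^{-(R-1)} .$$
Therefore $(2R-1)\lambda\le\|B\|\le2(R-1)\lambda+\|B^R\|/\lambda^{R-1}$. ∎

### A.3 Proof of Lem. 3.3

*Item 1.* Let $v=x+\phi$. Send $v/\|v\|$ through the box and measure the output $\sigma$ in a Haar random basis. The observed basis vector $y$ has density $d\,y^\dagger\sigma y$ with respect to the uniform law, so $\mathbb E[(d+1)yy^\dagger-I\mid v]=\sigma$. Set
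$$Z(x)=\|v\|^2\big((d+1)yy^\dagger-I\big)\phi-f_0x .$$
By phase invariance of $\phi$, we have $\mathbb E\,\mathcal N(vv^\dagger)\phi=\mathbb E\,\mathcal N(x\phi^\dagger)\phi=Ax$. So $\mathbb EZ(x)=Bx$.

For a unit vector $u$, Lem. E.1(1) gives $\mathbb E[\,|u^\dagger y|^2|y^\dagger\phi|^2\mid\phi]\le6/((d+1)(d+2))$. Since $\|v\|\le2$, the variance of $u^\dagger Z(x)$ is at most $16\cdot2\cdot(6+1)=224$.

*Item 2.* If $v=0$, set $V=0$. Otherwise send $\hat v=v/\|v\|$ and measure $\{\hat v\hat v^\dagger,I-\hat v\hat v^\dagger\}$. The indicator $X$ of the second outcome has conditional mean $p_0+\Delta(\hat v)$, where $p_0=p(1-1/d)$. So $V=\|v\|^4(X-p_0)$ has mean $\mathbb E\Delta(v)$. From $(X-p_0)^2\le(X-p_0)+2p_0$ we get $\mathbb EV^2\le81(\mathbb EV+162p)$.

*Item 3.* Let $\Phi=\mathcal D_p-\mathcal N$ and expand $\Delta(z+\phi)$. Only terms with as many copies of $\phi$ as of $\phi^\dagger$ survive the expectation. Apart from $\Delta(z)$ and $\Delta(\phi)$, they are:

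- $z^\dagger\Phi(z\phi^\dagger)\phi$, with mean $-z^\dagger Bz$, and its complex conjugate;
- $z^\dagger\Phi(\phi\phi^\dagger)z$, with mean $-z^\dagger(\mathcal N(I)-I)z/d$;
- $\phi^\dagger\Phi(zz^\dagger)\phi$, with mean $\mathrm{Tr}\,\Phi(zz^\dagger)/d=0$. ∎

### A.4 Proof of Thm. 3.4

**Complexity.** We have $n_0=\max\{1,256R^2\kappa\}^{1/(2R-1)}=O(1+\kappa^{1/(2R-1)})$. In case I, $n=n_0\le d^{1/(2R)}$. In case II, $n=O(d^{1/(2R)})$ and $d^{1/(2R)}\le\sqrt6\,n_0$. So $n=O(\Gamma_R)$ in both cases.

The $O(R)$ calls to Mult cost $O(R^5nd/\varepsilon^2)$ in total. In case I we have $pd/\lambda^2\le n^{2R-1}$, so $(p+\tau)/\tau^2=O(nd/\lambda^2)$. The $12R^2$ estimates therefore cost $O(R^6nd/\varepsilon^2)$.

**Correctness.** Let $T=\sqrt nB/\lambda$. Then $\mathrm{Mult}(x)=Tx+\xi$, where, given the past, $\xi$ is centered with covariance at most $(\delta/d)I$. Chebyshev's inequality gives two facts about the last round.

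- *Case I.* For $C$ large, each estimate is on the correct side of $\tau/6$, except with probability $1/(1200R^2)$, whenever its mean is $0$ or has modulus at least $\tau/3$. Suppose $|x_j^\dagger Wx'_{j'}|\ge\tau$ for some $j,j'$. By polarization, $|z^\dagger Wz|\ge\tau$ for some $\omega$. By Lem. 3.3(3), one of the means then has modulus at least $\tau/3$.
- *Case II.* Let $s=\|Tx_j\|^2$. Then $y^\dagger y'$ has mean $s$ and variance at most $(2\delta s+\delta^2)/d$. If $s=0$ or $s\ge2/\sqrt d$, its modulus is on the correct side of $d^{-1/2}$, except with probability $5\delta$.

Under $H_0$ we have $T=0$ and $\Delta=0$. Each iterate has norm above $1$ with probability at most $\delta$. The total error is below $1/10$.

Under $H_1$, Lem. 3.1 gives $\mathrm{Re}\,B\preceq\lambda I$ and $\|B\|\ge\varepsilon/8=2R\lambda$. By Lem. 3.2,
$$\|T^R\|\ge n^{R/2}\ge1 .$$
For the analysis, continue both chains without noise if the algorithm stops early. With $\xi_0=x_0$, we have
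$$x_j=\sum_{k=0}^jT^{j-k}\xi_k,$$
and similarly for $x'_j$. The $\xi_k$ are martingale differences. In this continuation we switch off the noise of a chain only after one of its own iterates exceeds norm $1$, so the two chains are independent. An early stop returns $H_1$. It therefore suffices to show that, with probability at least $0.97$, the continued chains carry a signal that the last round detects.

*Case II.* Choose $j<R$ maximizing $s_1=\|T^{j+1}\|_2$, so that $s_1\ge n^{R/2}$. By Lem. E.2, $\|T^{j+1}x_0\|^2\ge c_0s_1^2/d$ with probability $0.99$. By maximality,
$$\mathbb E\|Tx_j-T^{j+1}x_0\|^2\le R\delta s_1^2/d.$$
So with probability $0.98$, we have $\|Tx_j\|^2\ge c_0n^R/(4d)=2/\sqrt d$.

*Case I.* Choose $j,j'<R$ maximizing $s_2=\|(T^j)^\dagger WT^{j'}\|_2$, and expand $x_j^\dagger Wx'_{j'}$ over the pairs $(\xi_k,\xi'_{k'})$. Applying Lem. E.2 twice, the term $k=k'=0$ has modulus at least $c_0s_2/d$ with probability $0.98$. The other terms are orthogonal in $L^2$, and by maximality each has second moment at most $\delta s_2^2/d^2$. So with probability $0.97$,
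$$|x_j^\dagger Wx'_{j'}|\ge c_0s_2/(2d).$$

It remains to bound $s_2$. Since $\|T^R\|\ge1$, the maximum of $\|T^l\|$ over $0\le l\le R$ is attained at some $l\ge1$. Take a unit vector $v$ with $\|T^lv\|=\|T^l\|$. In case I we have $6pn/\lambda^2\le6n^{2R}/d\le1$. Lem. 3.1(3) then gives
$$s_2\ge(T^{l-1}v)^\dagger W(T^{l-1}v)\ge\Big(\frac{\lambda^2}n-3p\Big)\|T^l\|^2\ge\frac{\lambda^2n^{R-1}}2 .$$
Hence $|x_j^\dagger Wx'_{j'}|\ge\tau$. In both cases the error under $H_1$ is below $1/10$. ∎

## B Lower bound for strategies with $R$ rounds

### B.1 One use of the box

It suffices to bound the total variation distance between transcripts for each value of the tester's private randomness. Purifying inputs and refining POVMs only helps the tester. So a step has a pure input $\psi$, whose marginal on the input of the box we call $\rho$, and a POVM $\{e_ie_i^\dagger\}$.

Let $G_i=\mathrm{Tr}_{\rm anc}(\psi e_i^\dagger)$, so that $e_i^\dagger(K\otimes I)\psi=\mathrm{Tr}(KG_i)$. We discard outcomes with $G_i=0$. Completeness of the POVM gives $\sum_i|\mathrm{Tr}(KG_i)|^2=\mathrm{Tr}(K\rho K^\dagger)$ for every $K$. In particular,
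$$\sum_i|\mathrm{Tr}G_i|^2=1,\quad\sum_i|u^\dagger G_iv|^2=\|v\|^2u^\dagger\rho u,\quad\sum_i\|G_i^\dagger u\|^2=d\,u^\dagger\rho u,\quad\sum_i\|G_i\|_2^2=d.\tag1$$
For a channel of the form $\sigma\mapsto K\sigma K^\dagger+\mathrm{Tr}(E\sigma)I/d$, outcome $i$ has probability
$$|\mathrm{Tr}(KG_i)|^2+\frac1d\mathrm{Tr}(G_i^\dagger EG_i).\tag2$$

Put $\omega_i=\|G_i\|_2^2+|\mathrm{Tr}G_i|^2$ and $Y(w)=\sum_i|w^\dagger G_iw|^4/\omega_i$.

**Lemma B.1.** *Let $w$ be a uniform vector and $1\le q\le4\sqrt d$. For every state $\sigma$ and every step,*
$$\|d\,w^\dagger\sigma w\|_{L^q}\le q,\qquad\|d^3\,Y(w)\|_{L^q}\le Cq^2 .$$

*Proof.* Let $g$ be a standard complex Gaussian vector, so that $\mathbb E\|g\|^2=d$. Its norm and direction are independent. By homogeneity and Jensen's inequality, it suffices to show that $\|g^\dagger\sigma g\|_{L^q}\le q$ and $\|Y(g)\|_{L^q}\le Cq^2d$. The first bound holds because $g^\dagger\sigma g$ is a convex combination of standard exponential variables.

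For the second, let
$$J(u,v)=\Big(\sum_i|u^\dagger G_iv|^4/\omega_i\Big)^{1/4},$$
which is a seminorm in each argument. For unit vectors, $|u^\dagger G_iv|^2\le\omega_i$. So (1) gives $J(u,v)\le\|u\|\|v\|$. Define
$$F(g)=J(g,g)=Y(g)^{1/4},\qquad F_1(g)=\sup_{\|u\|=1}J(u,g)+\sup_{\|u\|=1}J(g,u).$$
Then $\|\nabla F\|\le F_1$ almost everywhere, and $F_1$ is $2$-Lipschitz.

Both $\mathbb E\|G_ig\|^4$ and $\mathbb E\|G_i^\dagger g\|^4$ are at most $2\|G_i\|_2^4$. So (1) gives $\mathbb EF_1\le2(2d)^{1/4}$. Also $\mathbb E|g^\dagger G_ig|^2=\omega_i$, so hypercontractivity (Lem. E.1(2)) gives $\mathbb EF^4\le C\sum_i\omega_i=C(d+1)$. Now apply Lem. E.1(3) twice:
$$\|F_1\|_{L^{4q}}\le C(d^{1/4}+\sqrt q)\le Cd^{1/4},\qquad\|F\|_{L^{4q}}\le\mathbb EF+C\sqrt q\,\|F_1\|_{L^{4q}}\le C\sqrt q\,d^{1/4}.$$
Taking fourth powers finishes the proof. ∎

### B.2 Proof of Thm. 3.5

By [FFGO23, Thm. 3.1], testing identity to $\mathrm{id}$ at precision $2\varepsilon$ needs $\Omega(d/\varepsilon^2)$ incoherent uses, even adaptively and with an ancilla. From $\mathcal N$ one can simulate $(1-p)\mathcal N+p\mathcal D$, so the same bound holds here. It remains to show, for $p>0$, that
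$$n:=\max\{1,N\varepsilon^2/d\}\ge c\min\{\kappa^{1/(2R-1)},d^{1/(2R)}\}.$$

**Construction.** Choose $z\in\mathbb C$ with $|1+z|=1$ and $|z|=2\varepsilon$. For a uniform vector $w$, let
$$U_w=I+zww^\dagger,\qquad\mathcal N_w=(1-p)\,U_w(\cdot)U_w^\dagger+p\,\mathcal D.$$
On an equal superposition of $w$ and an orthogonal vector, the outputs of $\mathcal N_w$ and $\mathcal D_p$ are at distance $(1-p)|z|\ge\varepsilon$.

**One step.** Let $P$ and $P_w$ be the outcome laws under $\mathcal D_p$ and $\mathcal N_w$. By (2),
$$P_w(i)-P(i)=(1-p)\Big[2\,\mathrm{Re}\big(z\,\overline{\mathrm{Tr}G_i}\;w^\dagger G_iw\big)+|z|^2|w^\dagger G_iw|^2\Big].$$
Let $\pi$ be a measure of mass at most one on unit vectors, and let $M=\int ww^\dagger d\pi$. For the first term we use $P(i)\ge(1-p)|\mathrm{Tr}G_i|^2$. For the second we use $P(i)\ge p\,\omega_i/d$ and Cauchy–Schwarz. This gives
$$\sum_i\frac{\big(\int(P_w(i)-P(i))\,d\pi\big)^2}{P(i)}\le\frac{32\varepsilon^2}d\Big[d\,\mathrm{Tr}(\rho M^2)+\frac{d^3}\kappa\int Y\,d\pi\Big].\tag3$$

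**A stopped experiment.** Pad each round to exactly $N$ steps. Let $b_r=(Ln)^r$ for a large constant $L\ge2$. Suppose for contradiction that $Ln\le\gamma\min\{\kappa^{1/(2R-1)},d^{1/(2R)}\}$ for a small constant $\gamma<1$. Then
$$b_R^2\le\gamma d,\qquad b_Rb_{R-1}\le\gamma\kappa.\tag4$$

For a step $t$ in round $r$, let $\chi_t(w)$ be the $\chi^2$ divergence of $P_w$ from $P$. It depends only on $w$ and the first $r-1$ rounds. We define two joint laws of $w$ and the transcript.

- Under $\mathbb P$, the box is $\mathcal D_p$ and $w$ is an independent uniform vector.
- Under $\mathbb Q$, the box is $\mathcal N_w$ until the start of the first round $r$ with $\sum_{t\in\text{round }r}\chi_t(w)>b_r/2$. The experiment is then *stopped*, and the box is $\mathcal D_p$ from that point on.

Under $\mathbb P$, given $w$ and the past, the likelihood ratio of round $r$ has second moment $1$ or $\prod_t(1+\chi_t)\le e^{b_r/2}$. So the likelihood ratio of the first $r$ rounds has second moment at most $e^{b_r}$. By Cauchy–Schwarz, every function $F$ of $w$ and these rounds satisfies
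$$\|F\|_{L^{2b_r}(\mathbb Q)}\le e^{1/4}\|F\|_{L^{4b_r}(\mathbb P)}.$$
Lem. B.1 applies under $\mathbb P$, because $b_r\le\sqrt d$. Thus, for a state $\sigma$ determined by the first $r$ rounds and a step $t$ in round $r+1$,
$$\|d\,w^\dagger\sigma w\|_{L^{2b_r}(\mathbb Q)}\le Cb_r,\qquad\|d^3Y_t(w)\|_{L^{2b_r}(\mathbb Q)}\le Cb_r^2.\tag5$$

**Stopping is rare.** Apply (3) with $\pi$ the point mass at $w$. Using (5) and $b_{r-1}\le\kappa$,
$$\Big\|\sum_{t\in\text{round }r}\chi_t\Big\|_{L^{2b_{r-1}}(\mathbb Q)}\le Cn\Big(b_{r-1}+\frac{b_{r-1}^2}\kappa\Big)\le\frac{b_r}{20}$$
for $L$ large enough. By Markov's inequality, we stop at round $r$ with probability at most $10^{-2b_{r-1}}\le100^{-r}$. So $\mathbb Q$ is within $1/99$ in total variation of the experiment that is never stopped.

**The transcripts are close.** Consider a step $t$ in round $r$. Let $\pi_t$ be the $\mathbb Q$-posterior of $w$ given all earlier outcomes, restricted to those $w$ for which the experiment has not stopped. The conditional law of the next outcome is $P+\int(P_w-P)\,d\pi_t$. Its KL divergence from $P$ is at most its $\chi^2$ divergence, which (3) bounds.

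Let $M_t=\int ww^\dagger d\pi_t$ and let $u_t$ be a top unit eigenvector of $M_t$. Then
$$\mathrm{Tr}(\rho_tM_t^2)\le\|M_t\|\,\mathrm{Tr}(\rho_tM_t)\le\mathbb E_{\mathbb Q}\big[|u_t^\dagger w|^2\mid\text{past}\big]\ \mathbb E_{\mathbb Q}\big[w^\dagger\rho_tw\mid\text{past}\big].$$
The vector $u_t$ is determined by the first $r$ rounds, and $\rho_t$ by the first $r-1$. By Cauchy–Schwarz, Jensen and (5), we get $\mathbb E_{\mathbb Q}\mathrm{Tr}(\rho_tM_t^2)\le Cb_rb_{r-1}/d^2$. Likewise $\mathbb E_{\mathbb Q}\int Y_t\,d\pi_t\le Cb_{r-1}^2/d^3$.

By the chain rule and (4), the KL divergence between the transcript laws under $\mathbb Q$ and $\mathbb P$ is at most
$$C\sum_{r=1}^Rn\Big(\frac{b_rb_{r-1}}d+\frac{b_{r-1}^2}\kappa\Big)\le C\Big(\frac{b_R^2}d+\frac{b_Rb_{R-1}}\kappa\Big)\le C\gamma .$$
For small $\gamma$, Pinsker's inequality shows that the transcripts under $\mathcal D_p$ and under a random $\mathcal N_w$ are at total variation distance below $1/3$. This contradicts the correctness of the tester. ∎

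## C Lower bound for adaptive strategies

We prove Thm. 4.1. In this appendix $d$ is large, and constants may depend on $p$ and $\varepsilon$.

**Construction.** Note that $kp\le6\varepsilon\le1/2$. Let $w_0,\dots,w_k$ be a Haar random orthonormal family, and let $\Pi_j$ project onto the span of $w_0,\dots,w_j$. With $a=\sqrt{(1-p)/(1-p/2)}$, define for $0\le j\le k$
$$S_j=\sum_{l=1}^jw_lw_{l-1}^\dagger,\qquad K_j=\sqrt{1-p/2}\;(aI-S_j)(I-aS_j)^{-1},\qquad E_j=I-K_j^\dagger K_j .$$
For any contraction $S$,
$$(I-aS)^\dagger(I-aS)-(aI-S)^\dagger(aI-S)=(1-a^2)(I-S^\dagger S)\succeq0 .$$
Hence $E_j\succeq(p/2)I$, and
$$\mathcal N_j(\sigma)=K_j\sigma K_j^\dagger+\mathrm{Tr}(E_j\sigma)I/d$$
is a channel, with $\mathcal N_0=\mathcal D_p$.

Let $\beta=\sqrt{1-p/2}\,(1-a^2)\in[p/2,p]$. Expanding the inverse gives $K_j=\sqrt{1-p}\,I-\beta\sum_{m\ge1}a^{m-1}S_j^m$. Therefore
$$K_j=K_{j-1}+w_ju_j^\dagger,\qquad E_j=E_{j-1}-\sqrt{1-p}\,(w_ju_j^\dagger+u_jw_j^\dagger)-u_ju_j^\dagger,\tag6$$
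where $u_j=-\beta\sum_{l<j}a^{j-l-1}w_l$ satisfies $u_ju_j^\dagger\preceq\Pi_{j-1}$.

**The channel $\mathcal N_k$ is $\varepsilon$-far.** Let $v=\sum_lw_l/\sqrt{k+1}$. The numbers $v^\dagger S_k^mv$ for $1\le m\le k$ are non-negative and sum to $k/2$. Also $a^k\ge1-kp\ge1/2$. So $v^\dagger K_kv=\sqrt{1-p}-\eta$ with $kp/8\le\eta\le1/4$. It follows that
$$v^\dagger\mathcal N_k(vv^\dagger)v\le1-p-\eta+1/d,\qquad v^\dagger\mathcal D_p(vv^\dagger)v\ge1-p.$$
Thus $d_\diamond(\mathcal N_k,\mathcal D_p)\ge kp/4-2/d\ge\varepsilon$ for $d\ge8/\varepsilon$.

**Lemma C.1.** *Fix $1\le j\le k$, the vectors $w_0,\dots,w_{j-1}$, and $s\ge1$. Consider an adaptive strategy with at most $N$ steps, which may depend on these vectors and always satisfies $\sum_t\mathrm{Tr}(\rho_t\Pi_{j-1})\le s$. Let $\mathbb Q$ describe its run on $\mathcal N_j$ with $w_j$ random. Then:*

1. *the KL divergence of its transcript under $\mathbb Q$ from its transcript under $\mathcal N_{j-1}$ is at most $Cs^2\log^2(d)/d$;*
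2. $\mathbb E_{\mathbb Q}\sum_tw_j^\dagger\rho_tw_j\le CNs\log(d)/d$.

*Proof.* Write $w=w_j$ and $u=u_j$. The law $\mu$ of $w$ is uniform on the unit sphere of $\ker\Pi_{j-1}$. For one step, let $P$ and $P_w$ be the outcome laws under $\mathcal N_{j-1}$ and $\mathcal N_j$. Let $\bar P=\int P_w\,d\mu$ and $\alpha=\mathrm{Tr}(\rho\Pi_{j-1})\ge u^\dagger\rho u$. For non-negative vectors put $h^2(P,Q)=\sum_i(\sqrt{P(i)}-\sqrt{Q(i)})^2$. This function is jointly convex and subadditive.

We compare $P_w$ with $P_{w'}$ by treating the two summands of (2) separately. By (6) and (1), the first summand contributes at most
$$\sum_i|u^\dagger G_i(w-w')|^2\le\alpha\|w-w'\|^2 .$$
The second summand is at least $p\|G_i\|_2^2/(2d)$, and it changes by at most $2\|G_i^\dagger u\|\|G_i\|_2\|w-w'\|/d$. By (1), it contributes at most $8\alpha\|w-w'\|^2/p$.

Next, averaging (6) over $w$ gives
$$\mathbb E_w\mathcal N_j(\sigma)=\mathcal N_{j-1}(\sigma)+u^\dagger\sigma u\,\Big(\frac{I-\Pi_{j-1}}{d-j}-\frac Id\Big),$$
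so $h^2(\bar P,P)\le\|\bar P-P\|_1\le2j\alpha/d$. We have shown
$$h^2(P_w,P_{w'})\le C\alpha\|w-w'\|^2,\qquad h^2(\bar P,P)\le C\alpha/d.\tag7$$

All these outcome probabilities lie between $p\|G_i\|_2^2/(2d)$ and $2d\|G_i\|_2^2$. By Lem. E.1(5), $\mathrm{KL}\le C\log(d)\,h^2$ for these laws and their mixtures. In particular, (7) gives $\mathrm{KL}(P_w\|P)\le C\alpha\log d$. By the chain rule, the mutual information $\mathcal I$ between $w$ and the transcript is at most $Cs\log d$.

Let $\pi_t$ be the posterior of $w$ before step $t$, and let $D_t=\mathrm{KL}(\pi_t\|\mu)$. By convexity, $(D_t)$ is a submartingale. Its final value $D_{\rm end}$ has mean $\mathcal I$. By Lem. E.1(4), there is a coupling of $w\sim\pi_t$ and $w'\sim\mu$ with $\mathbb E\|w-w'\|^2\le CD_t/d$. Together with (7) and convexity, this gives
$$\mathrm{KL}\Big(\int P_w\,d\pi_t\,\Big\|\,P\Big)\le\frac{C\log d}d\,\alpha_t(1+D_t).$$
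The weight $\alpha_t$ is known before step $t$. Hence
$$\mathbb E\sum_t\alpha_tD_t\le\mathbb E\Big[D_{\rm end}\sum_t\alpha_t\Big]\le s\,\mathcal I,$$
and the chain rule gives item 1.

Finally, $w^\dagger\rho_tw\le2w'^\dagger\rho_tw'+2\|w-w'\|^2$. The same coupling gives $\int w^\dagger\rho_tw\,d\pi_t\le C(1+D_t)/d$, which proves item 2. ∎

**Adding the links.** Fix a tester with $N$ steps. Let $n=\max\{1,N/d\}$ and $s_j=Ln(Ln\log d)^j$, for a large constant $L$. Let $\theta_j$ be the probability that $\sum_t\mathrm{Tr}(\rho_t\Pi_j)>s_j$ when the box is $\mathcal N_j$. Under $\mathcal N_0$ the transcript is independent of $w_0$, so $\theta_0\le1/L$ by Markov's inequality.

For $j\ge1$, truncate the tester: it aborts just before $\sum_t\mathrm{Tr}(\rho_t\Pi_{j-1})$ would exceed $s_{j-1}$. Apply Lem. C.1 and Pinsker's inequality. Given $w_0,\dots,w_{j-1}$, the truncated transcripts under $\mathcal N_{j-1}$ and $\mathcal N_j$ are within total variation distance
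$$\zeta=C(Ln\log d)^k/\sqrt d .$$
Under $\mathcal N_{j-1}$ the abort has probability $\theta_{j-1}$. So the full transcripts are within $\theta_{j-1}+\zeta$, and under $\mathcal N_j$ the abort has probability at most $\theta_{j-1}+\zeta$. Lem. C.1(2) and Markov's inequality then give
$$\theta_j\le\theta_{j-1}+\zeta+C/L .$$

Summing over $j$, the transcripts under $\mathcal N_0$ and $\mathcal N_k$ are within $C(1/L+\zeta)$, where $C$ does not depend on $L$. Fix $L$ so that $C/L\le1/6$. A correct tester must then have $\zeta\ge c$, that is, $n\ge c\,d^{1/(2k)}/\log d$. For large $d$ this exceeds $1$, which proves the first claim.

The second claim follows from $k\le6\varepsilon/p$ and from Thm. 3.4 with $R=\lfloor\varepsilon/(16p)\rfloor\ge\varepsilon/(32p)$. ∎

## D Proof of Thm. 5.1

**Lower bound.** By [FFGO23, Thm. 4.5], for $d\ge80$ and $\varepsilon'\le1/32$, non-adaptive ancilla-assisted testing of identity to $\mathcal D$ at precision $\varepsilon'$ needs $\Omega(d^{7/2}/(\varepsilon'^2\log^2(d/\varepsilon')))$ uses. Take $\varepsilon'=\varepsilon/p$. Given $\mathcal N$, run a tester for $\mathcal D_p$ on $(1-p)\,\mathrm{id}+p\,\mathcal N$. This uses $\mathcal N$ at most $pN$ times on average. A constant number of repetitions and a cut-off give a tester for $\mathcal D$ with $O(pN)$ uses, which proves the second term.

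The first term is Thm. 3.5 when $p\le1/2$, since $\kappa\ge\sqrt d$. When $p>1/2$, apply Thm. 3.5 at noise $1/2$ and precision $\varepsilon/(2(1-p))$ if $p\le3/4$, simulating the extra noise. If $p>3/4$, use the reduction above with the bound $\Omega(d^{3/2}/\varepsilon'^2)$ of [FFGO23, Thm. 4.6].

**Upper bound.** By Thm. 3.4 we may assume $p>\varepsilon/16$. First run case II of Alg. 1 with $R=1$. Its analysis shows, for any $p$, that it accepts $\mathcal D_p$ and rejects whenever $\|B\|\ge\varepsilon/16$, with error below $1/10$.

It remains to detect $\varepsilon$-far channels with $\|B\|<\varepsilon/16$. For these, let
$$\Phi(\sigma)=(\mathcal N-\mathcal D_p)(\sigma)-B\sigma-\sigma B^\dagger+\frac{\mathrm{Tr}B}d\,\sigma .$$
Then $\|\Phi\|_\diamond\ge\varepsilon/2$. Since $\mathrm{Tr}B$ is real, the Choi matrix of $\Phi$ is Hermitian, and it annihilates the maximally entangled vector. So $\Phi=\sum_k\nu_kF_k(\cdot)F_k^\dagger$ with real $\nu_k$ and traceless, Hilbert–Schmidt orthonormal $F_k$.

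If $J$ is the unnormalized Choi matrix and $\sigma$ is a state, Hölder's inequality gives $\|(\sqrt\sigma\otimes I)J(\sqrt\sigma\otimes I)\|_1\le\sqrt d\,\|J\|_2$. So $\|\nu\|\ge\varepsilon/(2\sqrt d)$. For a uniform vector $\phi$, Lem. E.1(1) gives
$$\mathbb E\|\Phi(\phi\phi^\dagger)\|_2^2=\frac{\|\nu\|^2+\|\Phi(I)\|_2^2}{d(d+1)},\qquad\mathbb E\|\Phi(\phi\phi^\dagger)\phi\|^2=\frac{\|\nu\|^2+\|\Phi(I)\|_2^2+\sum_k\nu_k\mathrm{Tr}(F_k^\dagger\Phi(F_k))}{d(d+1)(d+2)} .$$
The last sum is at most $\|\nu\|^2$, by Cauchy–Schwarz and $\sum_k\|\Phi(F_k)\|_2^2\le\|\nu\|^2$.

Let $H$ be the compression of $\Phi(\phi\phi^\dagger)$ to $\phi^\perp$. It is also the compression of $(\mathcal N-\mathcal D_p)(\phi\phi^\dagger)$. We have $\|H\|_2^2\ge\|\Phi(\phi\phi^\dagger)\|_2^2-2\|\Phi(\phi\phi^\dagger)\phi\|^2$, so
$$\mathbb E\|H\|_2^2\ge\Big(1-\frac4{d+2}\Big)\frac{\|\nu\|^2}{d(d+1)}\ge\frac{c\,\varepsilon^2}{d^3}.$$

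Send $\phi$, and measure in the basis formed by $\phi$ and a Haar random basis $(e_i)$ of $\phi^\perp$. Outcome $e_i$ has probability $q_i=p/d+e_i^\dagger He_i$. Given $\phi$, the quantity $D^2=\sum_i(q_i-p/d)^2$ has mean at least $\|H\|_2^2/d$. Applying Lem. E.3 twice, we get $D^2\ge\eta^2:=c\varepsilon^2/d^4$ with probability at least $c$.

We now use an $\ell_2$ statistic as in [CDVV14]. Repeat this step a Poisson number of times, with mean $m$, and let $X_i$ count the outcome $e_i$. The statistic
$$\sum_i\big[(X_i-mp/d)^2-X_i\big]$$
has mean $m^2D^2$ and variance at most $2m^2\|q\|^2+4m^3\|q\|D^2$, where $\|q\|\le p/\sqrt d+D$. By Chebyshev's inequality, it separates $D=0$ from $D\ge\eta$ with any desired constant error, for
$$m=O\Big(\frac p{\sqrt d\,\eta^2}+\frac1\eta\Big)=O\Big(\frac{pd^{7/2}}{\varepsilon^2}\Big).$$
Run a constant number of independent trials, each cut off after $O(m)$ steps, and reject if any trial rejects. All steps can be chosen in advance. ∎

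## E Technical lemmas

**Lemma E.1** (standard facts). *Let $\phi$ be a uniform vector and $g$ a standard Gaussian vector.*

1. *For every $m$, $\mathbb E(\phi\phi^\dagger)^{\otimes m}$ is the sum of the $m!$ permutation operators divided by $d(d+1)\cdots(d+m-1)$.*
2. *(Hypercontractivity [AS17].) A polynomial $F$ of bounded degree in $g,\bar g$ satisfies $\|F\|_{L^4}\le C\|F\|_{L^2}$.*
3. *([Pis86].) For locally Lipschitz $F$ and $q\ge2$, $\|F(g)-\mathbb EF(g)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(g)\|\,\big\|_{L^q}$.*
4. *(Talagrand's inequality on the sphere [OV00].) Let $\mu$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge3$. Every law $\pi$ on that sphere has a coupling with $\mu$ such that $\mathbb E\|w-w'\|^2\le2\,\mathrm{KL}(\pi\|\mu)/(m-2)$.*
5. *If $Q\le\Lambda P$ with $\Lambda\ge2$, then $\mathrm{KL}(Q\|P)\le C\log(\Lambda)\,h^2(Q,P)$. This follows from $t\log t-t+1\le C\log(\Lambda)(\sqrt t-1)^2$ on $[0,\Lambda]$.*

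**Lemma E.2.** *There is $c_0\in(0,1)$ such that, for every matrix $M$ with $d$ columns, a uniform vector $x$ satisfies $\|Mx\|^2\ge c_0\|M\|_2^2/d$ with probability at least $0.99$.*

*Proof.* Write $x=g/\|g\|$ and assume $\|M\|_2=1$, with singular values $s_i$. Then
$$\Pr(\|Mg\|^2\le t)\le e\,\mathbb Ee^{-\|Mg\|^2/t}=e\prod_i(1+s_i^2/t)^{-1}\le et .$$
Also $\Pr(\|g\|^2\ge200d)\le1/200$. Take $t=1/(200e)$ and $c_0=t/200$. ∎

**Lemma E.3.** *Let $X=\sum_i|F_i(\phi_i)|^2$, where the $F_i$ are homogeneous polynomials of bounded degree in the real coordinates and the $\phi_i$ are uniform vectors, not necessarily independent. Then $\Pr(X\ge\mathbb EX/2)\ge c$.*

*Proof.* By homogeneity, Lem. E.1(2) also holds on the sphere. Minkowski's inequality gives $\|X\|_{L^2}\le\sum_i\|F_i\|_{L^4}^2\le C\,\mathbb EX$. The Paley–Zygmund inequality concludes. ∎
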